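\documentclass{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{microtype}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\lb}{\lambda}
\newcommand{\impl}{\supset}
\newcommand{\Inh}{\mathcal{I}}
\newcommand{\nf}{\mathrm{nf}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\FINRANGE}{\mathsf{FINRANGE}}
\newcommand{\br}{\mathbin{\triangleright}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\num}[1]{\ulcorner #1\urcorner}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\inp}{\mathit{in}_p}
\newcommand{\inq}{\mathit{in}_q}
\newcommand{\suc}{\mathit{suc}}
\newcommand{\zero}{\mathit{zero}}
\newcommand{\fail}{\mathsf{fail}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
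\newcommand{\ok}{\mathsf{ok}}
\newcommand{\ko}{\mathsf{ko}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\isz}{\mathsf{iszero}}

\title{Finiteness of Ranges in Simply-Typed Lambda-Calculus:\\
Decidable for One Atom, Undecidable for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The inhabitants of a simple type can be counted effectively. We count them up to the result that a given closed term $F$ returns on them, that is, we study the range of $F$ modulo $\beta\eta$. If the domain type of $F$ is built from one atom, a typed range theorem holds: on each class of observationally equivalent inhabitants, $F$ is constant or takes infinitely many values. For such domains it is decidable whether the range is finite, a finite range can be computed, and none of its members is larger than the normal form of $F$. With two atoms, finiteness of the range is undecidable. With four atoms, every recursively enumerable set of (suitably typed) numerals containing zero is a range, and finiteness is $\Sigma^0_2$-complete. Using Stirling's theorem, we also show that the number of closed solutions of a higher-order matching equation over one atom is computable.
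\end{abstract}


\section{Introduction}\label{sec:intro}

This paper is concerned with counting problems in the simply-typed $\lb$-calculus in which the inhabitants of a type are observed through a program. The \emph{range} of a closed term $F$ of type $A\impl B$ is the set of $\beta\eta$-classes of the terms $Ft$, for $t$ closed of type $A$. We ask whether this set is finite and, if so, what its members are. When $F$ is the identity, this is the question whether $A$ has finitely many inhabitants, which was settled by Ben-Yelles~\cite{BenYelles,Hindley}. Esp\'{\i}rito Santo, Matthes and Pinto~\cite{EMP} answer it by computing one finite term that represents all inhabitants of $A$ and then traversing that term, and they suggest that this plan can serve in other settings. The range is a natural next question: whoever enumerates inhabitants in order to fill a hole in a program wants to know how many different programs can result.

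The known finite representations do not answer this question. They exploit the fact that variables of the same type are interchangeable during proof search, whereas $F$ supplies the values of these variables and can tell them apart. Nor do results on ranges of tree transducers~\cite{DrewesEngelfriet} apply, since the inhabitants of a higher type are in general not generated by finitely many combinators~\cite{JolyFG}.

It turns out that the answer depends on the number of atoms. In Section~\ref{sec:one} the domain $A$ is built from one atom, while its order and the codomain $B$ are arbitrary. From $A$ alone we compute finitely many terms containing a symbolic numeral, and the finiteness of the range of any $F$ is decided by evaluating $F$ on them (Theorem~\ref{thm:decide}). The same analysis gives a typed counterpart of the classical theorem that the range of a closed untyped term is a singleton or infinite~\cite{Barendregt}. Here the alternative holds on each class of observational equivalence, and a term that returns even one value larger than its own normal form has an infinite range (Theorem~\ref{thm:range}). In Section~\ref{sec:fibres} we count, again over one atom, the arguments on which $F$ takes a given value (Theorem~\ref{thm:fibres}).

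Section~\ref{sec:many} shows that no such method exists for arbitrary types. Over four atoms, every recursively enumerable set of numerals that contains zero is a range, so finiteness is $\Sigma^0_2$-complete, just as for arbitrary computable functions (Theorem~\ref{thm:four}). A weaker form of the construction gives undecidability over two atoms (Theorem~\ref{thm:two}).


\section{Background}\label{sec:background}

We first fix our notation, then state the problems, and finally give two lemmas about contexts that are used in Sections~\ref{sec:one} and~\ref{sec:fibres}.

\subsection{Simply-typed $\lb$-calculus}

Types are built from atoms with $\impl$, which associates to the right. Every type has the form $\vec A\impl p$ for an atom $p$, its \emph{target}. We write $A^m\impl B$ for $A\impl\cdots\impl A\impl B$ with $m$ copies of $A$. A type is \emph{monatomic} if only one atom occurs in it, and we then call that atom $o$.

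Terms are typed in the style of Church, and contain no constants unless we say so. Equality of terms means $\beta\eta$-equality. \emph{Normal} means $\beta$-normal and $\eta$-long, and $\nf(N)$ is the normal form of $N$. The set $\Inh(A)$ of \emph{inhabitants} of $A$ consists of the closed normal terms of type $A$.

A \emph{node} of a normal term is an occurrence of a subterm of atomic type. It has the form $y\,(\lb\vec z_1.N_1)\cdots(\lb\vec z_k.N_k)$, with \emph{head} $y$ and \emph{children} $N_1,\dots,N_k$. The topmost node is at level $1$. The \emph{size} $|N|$ is the number of nodes of $\nf(N)$, and the \emph{height} of $N$ is their largest level. A type has finitely many inhabitants of each height, and they can be listed.

Substitutions avoid capture. A \emph{context} $C$ is a term with holes, and filling a hole may capture variables.

\subsection{Ranges and observations}

\begin{definition}[Range]
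For closed $F:A\impl B$, let $\ran(F):=\{\nf(Ft)\mid t\in\Inh(A)\}$. The problem $\FINRANGE$ is: given $F$, is $\ran(F)$ finite?
\end{definition}

For example, the inhabitants of $((o\impl o)\impl o)\impl o$ are the terms $\lb f.f(\lb y_1.\cdots f(\lb y_i.y_j))$ with $1\le j\le i$. Consider
$$F_1:=\lb x\,a\,c.\,x\,(\lb g.\,a\,(g\,c))\qquad\mbox{and}\qquad F_2:=\lb x\,a\,c.\,x\,(\lb g.\,g\,(a\,(g\,c)))\enspace.$$
The first sends the inhabitant above to $\lb a\,c.\,a^ic$, so its range is infinite. The second sends every inhabitant to $\lb a\,c.\,a\,c$.

\begin{definition}[Observational equivalence]
Let $A$ be monatomic and $t,t'\in\Inh(A)$. Then $t\approx t'$ if $Ot=Ot'$ for all closed $O:A\impl o\impl o\impl o$.
\end{definition}

This is equality in the \emph{minimal model}~\cite{Padovani,BDS}.

\subsection{Two lemmas about contexts}

Both lemmas are proved in the appendix by standard arguments, and both allow constants in terms. The second is a form of Milner's context lemma~\cite{Milner}.

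\begin{lemma}[Erasure]\label{lem:erasure}
Let $w_1,\dots,w_m$ be variables not bound by the context $C$. If none of them occurs in $\nf(C[w_1,\dots,w_m])$, then $C[U_1,\dots,U_m]=C[w_1,\dots,w_m]$ for all terms $U_i$ of the appropriate types.
\end{lemma}

Call a preorder $\preceq$ between $\beta\eta$-classes of the same type \emph{compatible} if it has two properties. First, $N\preceq N'$ implies $\lb z.N\preceq\lb z.N'$. Second, if $y$ is a variable or constant, $y\vec N$ has atomic type and $N_i\preceq N'_i$ for all $i$, then $y\vec N\preceq y\vec N'$.

\begin{lemma}[Context lemma]\label{lem:context}
Let $\preceq$ be compatible, and let $s,s'$ have the same atomic type. If $s\theta\preceq s'\theta$ for all substitutions $\theta$, then $C[s]\preceq C[s']$ for all contexts $C$.
\end{lemma}


\section{Ranges over one atom}\label{sec:one}

Our plan is to represent $\Inh(A)$, for monatomic $A$, by finitely many sequences of inhabitants. Along each sequence, any $F$ will be constant or will grow without bound. If $F$ is constant along all of them, it will have no further values.

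\subsection{A symbolic numeral}

An \emph{$\Omega$-term} is a term that may contain a constant $\Omega:(o\impl o)\impl o\impl o$. It may involve other atoms besides $o$. For $n\ge1$, let $N^{(n)}$ be $N$ with the Church numeral $n$ in place of $\Omega$.

\begin{definition}[Stability]
$N$ is \emph{stable} if $\nf(N^{(n)})$ does not depend on $n\geq 1$. This normal form is then the \emph{value} of $N$.
\end{definition}

\begin{lemma}[Dichotomy]\label{lem:dichotomy}\quad
\begin{enumerate}
\item Every $\Omega$-term $N$ is stable or satisfies $|N^{(n)}|\ge n$ for all $n\geq1$.
\item $\Omega\,(\lb w.H)\,S$ is stable in exactly two cases. Either $H$ is stable with a value that does not contain $w$, and this is the value of the whole. Or $H$ is stable with value $w$ and $S$ is stable, and the value of the whole is that of $S$.
\item Stability is decidable.
\end{enumerate}
\end{lemma}
\begin{proof}
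We prove 1 by induction on $\nf(N)$, and obtain 2 on the way. An abstraction is stable iff its body is, a node headed by a variable is stable iff all its children are, and in both cases the size bound is inherited.

Let $N$ be $\Omega\,(\lb w.H)\,S$, where 1 holds for $H$ and $S$. Then $\nf(N^{(n)})$ arises from $\nf(S^{(n)})$ by substituting $n$ times in succession into $\nf(H^{(n)})$ for $w$. As $w$ has atomic type, this creates no redexes. If $H$ is unstable, then $|N^{(n)}|\ge|H^{(n)}|\ge n$. If the value of $H$ contains $w$ and is not $w$, each substitution adds a node, and again $|N^{(n)}|\geq n$. In the remaining cases, $N^{(n)}$ equals the value of $H$ or equals $S^{(n)}$, as stated in 2.

For 3, let $k:=|N^{(1)}|$. By 1, $N$ is stable iff $N^{(1)}=N^{(k+1)}$.
\end{proof}

Write $N\preceq N'$ if, whenever $N'$ is stable, $N$ is stable with the same value. This preorder is compatible; for the head $\Omega$, use Lemma~\ref{lem:dichotomy}.2. For $s,s'$ of type $o$, write $s\sqsubseteq s'$ if $s\theta\preceq s'\theta$ for all substitutions $\theta$ of $\Omega$-terms. By Lemma~\ref{lem:context}, $s\sqsubseteq s'$ implies $C[s]\preceq C[s']$ for every context $C$. Since a substitution can be made part of a context, $\sqsubseteq$ is a preorder closed under contexts of type $o$.

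\begin{definition}[Guarded case]
For $E:o^m\impl o$ and $S_1,\dots,S_m:o$, let
$$E\br(S_1,\dots,S_m):=\Omega\,(\lb w.\,E\,w\cdots w)\,(E\,S_1\cdots S_m)\quad\mbox{if $m\geq1$,}\qquad E\br():=E\enspace.$$
We say that $E$ \emph{selects $j$} if it is stable with value $\lb\vec w.w_j$. It \emph{escapes with $P$} if it is stable with value $\lb\vec w.P$, where no $w_j$ occurs in $P$. In both cases, $E$ is \emph{inert}.
\end{definition}

\begin{lemma}\label{lem:guard}
If $E$ is not inert, then $E\br\vec S$ is unstable. If $E$ selects $j$, then $(E\br\vec S)^{(n)}=S_j^{(n)}$ for all $n$. If $E$ escapes with $P$, then $(E\br\vec S)^{(n)}=P$ for all $n$.
\end{lemma}
\begin{proof}
The case $m=0$ is trivial. Identifying variables of type $o$ does not change sizes. So, by Lemma~\ref{lem:dichotomy}.1, $E\,w\cdots w$ is stable iff $E$ is. Its value is $w$ iff $E$ selects some $j$, and does not contain $w$ iff $E$ escapes. Now apply Lemma~\ref{lem:dichotomy}.2 and the definition of $\br$.
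\end{proof}

\subsection{Guarded decision trees}

Let $\Gamma$ range over finite sets of variables with monatomic types.

\begin{definition}[Trees and probes]
A \emph{$\Gamma$-tree} is a term $E\br(T_1,\dots,T_m)$, $m\ge0$, where the $T_j$ are $\Gamma$-trees and $E$ is a $\Gamma$-probe with $m$ exits. A \emph{$\Gamma$-probe} with \emph{exits} $w_1,\dots,w_m$ is a term
$$\lb w_1\cdots w_m.\;x\,(\lb\vec z_1.U_1)\cdots(\lb\vec z_k.U_k)$$
of type $o^m\impl o$, where $x\in\Gamma$ and each $U_i$ is a $\{\vec z_i,\vec w\}$-tree. The two notions are defined by simultaneous induction.
\end{definition}

We view a tree as having a root \emph{vertex} labelled $E$, above the subtrees $T_j$. The trees $U_i$ belong to the label. Note that the head $x$ is the only free variable of a probe, and that every variable of type $o$ in $\Gamma$ is a $\Gamma$-tree.

Without the guards, these trees are the transferring terms with which Padovani decided $\approx$~\cite{Padovani}, and the next proof follows the idea of his result. The guards are what makes the transformation valid under observations of any type.

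\begin{lemma}[Hoisting]\label{lem:hoist}
Let $s:o$ be normal and without $\Omega$, with free variables in $\Gamma$. Then $s\sqsubseteq T$ for some $\Gamma$-tree $T$.
\end{lemma}
\begin{proof}
By induction on $s$, and closure of $\sqsubseteq$ under contexts, it suffices to treat terms
\begin{equation}\label{eq:shape}
x\,(\lb\vec z_1.T_1)\cdots(\lb\vec z_k.T_k)\enspace,
\end{equation}
where $x\in\Gamma$ and $T_i$ is a $(\Gamma\cup\{\vec z_i\})$-tree. We use a second induction, on the total number of vertices of the $T_i$.

Let $U_1,\dots,U_m$ be the maximal subtrees of the $T_i$ whose root probe has its head in $\Gamma$, and write (\ref{eq:shape}) as $C[U_1,\dots,U_m]$. The vertices of $T_i$ that remain in $C$ have their heads among $\vec z_i$. Hence $E:=\lb\vec w.C[\vec w]$ is a $\Gamma$-probe. Write $U_j$ as $E_j\br(U_{jl})_l$, where $E_j$ is a $\Gamma$-probe too. Let $C_{jl}$ be $C[\vec U]$ with $U_j$ replaced by $U_{jl}$. We claim that
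\begin{equation}\label{eq:hoist}
C[\vec U]\;\sqsubseteq\;E\br\big(E_j\br(C_{jl})_l\big)_j\enspace.
\end{equation}
Each $C_{jl}$ has the form (\ref{eq:shape}) with fewer vertices, so the lemma follows from the claim and the second induction hypothesis.

Apply a substitution $\theta$ to both sides of (\ref{eq:hoist}), and suppose the right side is stable. We show that the two sides are equal for every $n$, omitting the superscript $(n)$. By Lemma~\ref{lem:guard}, $E\theta$ is inert, and if it selects $j$, then $E_j\theta$ is inert as well. This leaves three cases.

Case $E\theta$ escapes with $P$. The right side is $P$. The left side is $P$ by Lemma~\ref{lem:erasure}.

Case $E\theta$ selects $j$ and $E_j\theta$ selects $l$. Then $U_j\theta=U_{jl}\theta$, so both sides are $C_{jl}\theta$.

Case $E\theta$ selects $j$ and $E_j\theta$ escapes with $P$. The right side is $P$. Also $U_j\theta=P$, and $P$ contains no variable bound by $C$, since $E_j$ contains none. By Lemma~\ref{lem:erasure}, $C[U_1,\dots,w_j,\dots,U_m]\theta=w_j$. Substituting $P$ for $w_j$ shows that the left side is $P$.
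\end{proof}

Call a tree \emph{reduced} if its probes have at most two exits, the trees inside its probes are reduced, and no probe labels two vertices of one branch.

\begin{lemma}[Reduction]\label{lem:reduce}
There are finitely many reduced $\Gamma$-trees, and they can be listed. For every $\Gamma$-tree $T$ there is a reduced $\Gamma$-tree $T'$ with $T\sqsubseteq T'$.
\end{lemma}
\begin{proof}
By induction on the size of the largest type in $\Gamma$. A probe with a head of type $o$ contains no trees. The trees inside any other probe are over variables whose types are smaller than that of its head. So only finitely many probes can occur in reduced $\Gamma$-trees. This bounds the length of branches and gives the first statement.

We obtain $T'$ in three steps. First, let a probe $E$ have $m>2$ exits. Let $E^j$ be the probe with two exits $w,w'$ that results from renaming the $j$-th exit to $w$ and all others to $w'$. Then
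$$E\br(S_1,\dots,S_m)\;\sqsubseteq\;E^1\br\big(S_1,\;E^2\br(S_2,\;\dots\,E^{m-1}\br(S_{m-1},S_m)\dots)\big)\enspace.$$
Indeed, if the right side is stable under $\theta$, then $E^1\theta$ is inert. So $E\theta$ is inert, as in the proof of Lemma~\ref{lem:guard}, and by that lemma the two sides are equal for every $n$.

Second, replace the trees inside the probes by reduced ones, using the induction hypothesis.

Third, suppose that the $j$-th subtree below a vertex labelled $E$ contains a subtree $E\br\vec S$, and replace the latter by $S_j$. If the new tree at that vertex is stable under $\theta$, then $E\theta$ is inert. If $E\theta$ selects $j$, the replacement changes nothing, for any $n$. Otherwise the $j$-th subtree is discarded. So the old tree is below the new one for $\sqsubseteq$. Each replacement removes vertices, so this step terminates.
\end{proof}

\subsection{Deciding finiteness}

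For monatomic $A=\vec A\impl o$, take variables $\vec x:\vec A$ and let $\mathcal G(A)$ be the finite set of all $\lb\vec x.T$ with $T$ a reduced $\{\vec x\}$-tree. Say that $G\in\mathcal G(A)$ \emph{covers} $t\in\Inh(A)$ if $Ft\preceq FG$ for all types $B$ and all closed $F:A\impl B$.

\begin{proposition}[Finitary representation]\label{prop:cover}
Every $t\in\Inh(A)$ is covered by some $G\in\mathcal G(A)$. In that case, $\nf(G^{(n)})\approx t$ for all $n\geq 1$.
\end{proposition}
\begin{proof}
The first statement follows from Lemmas~\ref{lem:hoist}, \ref{lem:reduce} and~\ref{lem:context}. For closed $O:A\impl o\impl o\impl o$, all terms $OG^{(n)}$ have size $1$. So $OG$ is stable by Lemma~\ref{lem:dichotomy}.1, and its value is $\nf(Ot)$.
\end{proof}

\begin{theorem}[Decidability of finiteness for monatomic domains]\label{thm:decide}
Let $F:A\impl B$ be closed, with $A$ monatomic and $B$ arbitrary.
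\begin{enumerate}
\item $\ran(F)$ is finite iff $FG$ is stable for all $G\in\mathcal G(A)$. In that case, $\ran(F)$ is the set of the values of these terms.
\item Hence $\FINRANGE$ is decidable for such $F$, and finite ranges can be computed.
\end{enumerate}
\end{theorem}
\begin{proof}
Each $\nf(FG^{(n)})$ belongs to $\ran(F)$. If some $FG$ is unstable, these terms have unbounded size. If all $FG$ are stable, every $Ft$ equals one of their values, by Proposition~\ref{prop:cover}. Part 2 follows with Lemmas~\ref{lem:dichotomy}.3 and~\ref{lem:reduce}.
\end{proof}

\subsection{The range theorem}

We now describe the values of the stable terms $FG$. Let $F=\lb x\,\vec b.N_0$ be normal, with $N_0$ of atomic type and all bound variables distinct. The \emph{input variables} of $F$ are $x$ and, hereditarily, the variables bound by the leading abstractions of the arguments of an input variable. Their types are monatomic. All other variables are \emph{output variables}. A node of $F$ is an input node or an output node according to its head.

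\begin{definition}[Prunings]
A \emph{pruning} of an input node is a pruning of one of its children. A pruning of an output node $b\,(\lb\vec z_1.N_1)\cdots(\lb\vec z_k.N_k)$ \emph{keeps} that node and is a term $b\,(\lb\vec z_1.P_1)\cdots(\lb\vec z_k.P_k)$, where each $P_i$ is a pruning of $N_i$.
\end{definition}

A pruning is determined by the set of output nodes that it keeps, and its size is their number. For each output node $\ell$, we define an observation that will tell whether $\ell$ is kept. Take fresh variables $\yes,\no:o$, and define $N^\ell:o$ by recursion on the node $N$:
$$
N^\ell:=\left\{\begin{array}{ll}
y\,(\lb\vec y_1.N_1^\ell)\cdots(\lb\vec y_k.N_k^\ell)&\mbox{if $N$ is the input node $y\,(\lb\vec y_1.N_1)\cdots(\lb\vec y_k.N_k)$}\\
\yes&\mbox{if $N$ is $\ell$}\\
N_i^\ell&\mbox{if $N$ is an output node and $\ell$ lies in its child $N_i$}\\
\no&\mbox{otherwise.}
\end{array}\right.
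$$
No output variable occurs in $N^\ell$. So $O_\ell:=\lb x\,\yes\,\no.\,N_0^\ell$ is a closed term of type $A\impl o\impl o\impl o$.

\begin{lemma}[Values are prunings]\label{lem:prune}
Let $N$ be a node of $F$ and $X$ a finite set of fresh variables of type $o$. Let $\sigma$ map each input variable $y$ in scope at $N$ to a term $\lb\vec z.T_y$, where $T_y$ is a $(\{\vec z\}\cup X)$-tree. Suppose $N\sigma$ is stable with value $P$.
\begin{enumerate}
\item If $P\in X$, then every $N^\ell\sigma$ is stable with value $P$.
\item If $P$ contains no variable of $X$, then $P$ is a pruning of $N$ such that every $N^\ell\sigma$ is stable, with value $\yes$ if this pruning keeps $\ell$ and value $\no$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
By induction on $N$. If $N$ is an output node, then $P$ has the same head, so only 2 can apply. It follows from the induction hypothesis for the children.

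Let $N$ be the input node $y\,M_1\cdots M_k$, with $M_i=\lb\vec y_i.N_i$, and put $M_i^\ell:=\lb\vec y_i.N_i^\ell$. Then $N\sigma=T_y[\vec z:=\vec M\sigma]$ and $N^\ell\sigma=T_y[\vec z:=\vec M^\ell\sigma]$. We follow these instances of $T_y$ down from the root, by an inner induction on the tree. Let $E\br(T_1,\dots,T_m)$ be the current subtree. If the head of $E$ is in $X$, all instances have this variable as their value, and we are done.

Otherwise $E=\lb\vec w.\,z_i\,\vec V$. Its instances are $\lb\vec w.N_i\sigma'$ and $\lb\vec w.N_i^\ell\sigma'$, where $\sigma'$ extends $\sigma$ by $\vec y_i\mapsto\vec V$. By the definition of probes, $\sigma'$ has the required form for the set $X\cup\{\vec w\}$. By Lemma~\ref{lem:guard}, $\lb\vec w.N_i\sigma'$ is inert.

If it selects $j$, then so does every $\lb\vec w.N_i^\ell\sigma'$, by 1 for $N_i$, and all instances continue with $T_j$. If it escapes, then the value of $N_i\sigma'$ is $P$, and $P$ contains none of $\vec w$. So the case of the lemma under consideration applies to $N_i$ as well. Therefore $\lb\vec w.N_i^\ell\sigma'$ escapes with $P$, $\yes$ or $\no$, as required, and a pruning of $N_i$ is a pruning of $N$.
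\end{proof}

\begin{theorem}[Range theorem]\label{thm:range}
Let $F:A\impl B$ be closed, with $A$ monatomic and $B$ arbitrary. On each $\approx$-class of $\Inh(A)$, $F$ is constant or takes infinitely many values. Moreover, the following are equivalent:
\begin{enumerate}
\item $\ran(F)$ is finite;
\item $t\approx t'$ implies $Ft=Ft'$;
\item $|Ft|\le|F|$ for all $t\in\Inh(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $F$ takes finitely many values on some class. Let $t$ be in this class and let $G$ cover $t$. All $\nf(G^{(n)})$ are in the class, so $FG$ is stable, and its value is $\nf(Ft)$. Apply Lemma~\ref{lem:prune}.2 to $N_0$, with $X=\emptyset$ and $\sigma(x)=G$. It gives $\nf(Ft)=\lb\vec b.P$, where $P$ is the pruning that keeps exactly those $\ell$ for which $O_\ell G$ has value $\lb\yes\,\no.\yes$. The value of $O_\ell G$ is $\nf(O_\ell t)$, which depends only on the class of $t$. Hence $F$ is constant on the class, and $|Ft|\le|F|$.

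This also shows that 1 implies 2 and 3. By Proposition~\ref{prop:cover} there are finitely many classes, so 2 implies 1. Finally, 3 implies 1 because $B$ has finitely many inhabitants of bounded size.
\end{proof}


\section{Counting the solutions of a matching equation}\label{sec:fibres}

Having counted the values of $F$, we count the arguments that yield a given value. In this section all types are built from the atom $o$. Given closed $F:A\impl B$ and $R\in\Inh(B)$, a \emph{solution} is a $t\in\Inh(A)$ with $Ft=R$. Let $d$ be the height of $R$.

\begin{lemma}[Pumping]\label{lem:pump}
If some solution has a branch on which one variable heads $d+1$ nodes, then there are infinitely many solutions.
\end{lemma}
\begin{proof}
Let $f$ be this variable. Let $s_0$ be the highest and $s$ the lowest of the $d+1$ nodes, and write $s_0=C[s]$. Put
$$s':=f\,(\lb\vec z_1.s)\cdots(\lb\vec z_k.s)\enspace,$$
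with fresh $\vec z_i$. Here $k\geq1$, since $f$ occurs twice on a branch. Replacing $s$ by $s'$ gives a larger inhabitant $t'$, which again has a branch with $d+1$ nodes headed by $f$. So it suffices to show that $t'$ is a solution.

Let $N\sim N'$ mean that $\nf(N)$ and $\nf(N')$ agree on the first $d$ levels. This relation is compatible, and $N\sim R$ implies $N=R$. By Lemma~\ref{lem:context}, it suffices to show $C[s]\theta\sim C[s']\theta$ for all $\theta$. Let $\nf(f\theta)=\lb\vec y.\,b\,\vec M$.

If $b$ is one of the $\vec y$, then $s'\theta=s\theta$, and we are done.

Otherwise $b$ is free. Fill the hole of $C$ with $g\,\vec z$, where $g$ is fresh and $\vec z$ are the variables bound at the hole. The hole lies below $d$ nodes headed by $f$. In $C[g\,\vec z]\theta$, rewrite each of them by the equation $(f\theta)\,\vec W=b\,((\lb\vec y.M_1)\vec W)\cdots((\lb\vec y.M_l)\vec W)$. Now every occurrence of $g$ lies in the arguments of $d$ nested applications of $b$. Reduction preserves this property, so $g$ does not occur on the first $d$ levels of the normal form. Substituting $\lb\vec z.s\theta$ or $\lb\vec z.s'\theta$ for $g$ leaves these levels unchanged.
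\end{proof}

We use Stirling's theorem~\cite{Stirling}: for terms over a single atom, it is decidable whether an equation $M=R$ with $R$ closed can be satisfied by a substitution for the free variables of $M$. The substituted terms may contain constants.

\begin{theorem}[Counting theorem]\label{thm:fibres}
Over one atom, the number of solutions of $Fx=R$, finite or infinite, can be computed from $F$ and $R$. If it is finite, the solutions can be listed.
\end{theorem}
\begin{proof}
Let $a$ be the length of $A$. In an inhabitant of $A$, give generation $1$ to the variables bound at the root, and generation $i+1$ to those bound by the arguments of a head of generation $i$. Types decrease with the generation, so there are at most $a$ generations. On a branch, the root and each node introduce at most $a$ variables. So, if no variable heads more than $d$ nodes of the branch, at most $(ad)^i$ of its nodes have a head of generation $i$. Put $h:=\sum_{i=1}^a(ad)^i$. By Lemma~\ref{lem:pump}, there are infinitely many solutions iff there is one of height greater than $h$.

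If $A$ is not inhabited, which is decidable, there are no solutions. Otherwise fix an inhabitant $\lb\vec x.s_0$. A \emph{pattern} is an inhabitant of height greater than $h$ in which each node at level $h+1$ has been replaced by a fresh unknown applied to the variables in scope. There are finitely many patterns $U$, and they can be listed. For each of them, Stirling's theorem decides whether $FU=R$ can be satisfied.

If it can, we may assume that the resulting instance of $U$ is closed and has no constants. Indeed, constants and free variables do not occur in $R$, so Lemma~\ref{lem:erasure} lets us replace each by a term $\lb\vec z.s_0$. Thus we can decide whether a solution of height greater than $h$ exists. If none does, we try all inhabitants of height at most $h$.
\end{proof}


\section{Ranges over several atoms}\label{sec:many}

Lemma~\ref{lem:hoist} inserts a copy of a term at one of its own nodes. With several atoms, the types can forbid this. We use that freedom to make the range of $F$ enumerate the inputs accepted by a counter machine.

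Take atoms $p,q,r,u$ and let $\Num:=u\impl(q\impl p)\impl(r\impl q)\impl(r\impl r)\impl r\impl p$. The inhabitants of $\Num$ are exactly the numerals
$$\num n:=\lb\pi_0\,\inp\,\inq\,\suc\,\zero.\;\inp\,(\inq\,(\suc^n\,\zero))\enspace.$$
We use these five variables freely below, and put $\fail:=\inq\,\zero$.

The term $F$ will submit its argument to finitely many tests, which force it to spell out a run of the machine. This plan, and the words \emph{spine} and \emph{rib}, come from Loader's work on finitary PCF~\cite{LoaderPCF}.

\subsection{The domain type}

A \emph{machine} has a finite set of states, with an initial state $\alpha_0$ and a final state $\alpha_f$. It has a finite set $J$ of counters and a finite set $\Delta$ of transitions $(\alpha,\mathit{op},\alpha')$, where $\mathit{op}$ is $\inc_i$, $\dec_i$ or $\isz_i$ with $i\in J$. A decrement requires a positive counter, and $\isz_i$ requires counter $i$ to be zero. An \emph{accepting run} leads from $\alpha_0$, with all counters zero, to $\alpha_f$.

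Let $W\subseteq\mathbb N$ be recursively enumerable. From an index of $W$ one can compute a register machine that halts exactly on the inputs in $W$~\cite{Minsky}. We put in front of it a loop $\delta_{\mathrm{in}}$ that increments the input register. This gives a machine such that
\begin{equation}\label{eq:W}
n\in W\quad\mbox{iff}\quad\mbox{some accepting run uses $\delta_{\mathrm{in}}$ exactly $n$ times.}
\end{equation}

A \emph{message} is a triple $(\alpha,m,\nu)$ of a state $\alpha$, a \emph{mark} $m\in J\cup\{\free,\done\}$ and a \emph{tag} $\nu\in J\cup\{*,-\}$. Let $Q$ be the set of messages, and $Q_\bot:=Q\cup\{\bot\}$. We have $|Q|\ge3$, and we call two fixed, distinct messages $\on$ and $\off$. Define
$$
\begin{array}{l}
D:=(r\impl q)^{|Q|}\impl q\qquad\qquad V:=u\impl q\impl q\qquad\qquad K:=(V\impl p)\impl p\\[1ex]
A:=D\impl D\impl\big(D^4\impl(D\impl D\impl K)\impl K\big)^{|\Delta|}\impl(D^4\impl K)\impl K\enspace.
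\end{array}
$$
An inhabitant of $A$ has the form $\lb x_0\,x_0'\,(h_\delta)_{\delta\in\Delta}\,e\,\kappa.\,s$. Elements of $Q_\bot$ are represented in $D$ by $\val a:=\lb\vec k.\,k_a\,\zero$ for $a\in Q$, and $\val\bot:=\lb\vec k.\,\fail$.

\begin{definition}[Interpretations]
An \emph{interpretation} $I$ consists of terms of type $D$ for $x_0$ and $x'_0$, a term $\hat e:D^4\impl V$, and for each $\delta\in\Delta$ a term of the form
$$\hat h_\delta=\lb\vec g\,d.\;Z[y_1:=d\,P_1P'_1,\;\dots,\;y_m:=d\,P_mP'_m]\enspace.$$
Here $\vec g:D^4$, $d:D\impl D\impl V$ and $Z:V$. The variable $d$ does not occur in $Z$, and the terms $P_i,P'_i:D$ contain neither $d$ nor the $y_j$. For $t\in\Inh(A)$, let $t\cdot I:K$ be $t$ applied to the terms for $x_0,x_0'$ and to
$$
\begin{array}{rcl}
h_\delta&:=&\lb\vec g\,d\,\kappa.\;d\,\val\bot\val\bot\,(\lb y_0.\;d\,P_1P_1'\,(\lb y_1.\cdots d\,P_mP'_m\,(\lb y_m.\,\kappa\,Z)\cdots))\\
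e&:=&\lb\vec g\,\kappa.\;\kappa\,(\hat e\,\vec g)\enspace,
\end{array}
$$
where now $d:D\impl D\impl K$.
\end{definition}

The continuations can be removed from $t$ once and for all. Consider the grammar
$$
\begin{array}{lrcl}
\textrm{(verdicts)}&v&::=&\lb\pi\,z.\,b\\
\textrm{(ribs)}&g&::=&\lb\vec k.\,b\\
\textrm{(calls)}&c&::=&\hat e\,\vec g\;\mid\;\hat h_\delta\,\vec g\,(\lb x\,x'.\,v)\\
\textrm{(terms of type $q$)}&b&::=&z\;\mid\;k_a\,w\;\mid\;\fail\;\mid\;x\,(\lb w.b_a)_{a\in Q}\;\mid\;c\,\pi\,b
\end{array}
$$
with variables $\pi:u$, $z:q$, $w:r$, $k_a:r\impl q$ and $x,x':D$. Here $\hat e$, $\hat h_\delta$ and $\fail$ count as symbols, not as variables. We write $v[I]$ for the result of substituting the components of $I$.

\begin{lemma}[Direct style]\label{lem:direct}
For each $t\in\Inh(A)$ there is a verdict $v_t$, with no free variables other than $x_0,x_0'$, such that $t\cdot I=\lb\kappa.\,\kappa\,(v_t[I])$ for all $I$. The free variables of each call in $v_t$ have type $D$.
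\end{lemma}
\begin{proof}
The nodes of type $p$ in $t$ are generated by
$$s::=\kappa\,v\;\mid\;e\,\vec g\,(\lb y.s_2)\;\mid\;h_\delta\,\vec g\,(\lb x\,x'\kappa'.s_1)\,(\lb y.s_2)\enspace.$$
No variable with target $q$ takes an argument with target $p$, and the only normal terms of types $r$ and $u$ are variables. So $v$ and $\vec g$ follow the grammar above, with variables $y:V$ in place of calls. Variables $\pi,z,w,k_a$ are bound only inside such $v$ and $\vec g$, so none is free in an $s$.

By recursion on $s$, we define a continuation variable $\kappa_s$ free in $s$ and a verdict $v_s$, such that $s$ evaluates to $\kappa_s\,(v_s[I])$ under every $I$.

For $s=\kappa\,v$, take $\kappa$ and $v$. For the head $e$, take $\kappa_{s_2}$ and $v_{s_2}[y:=\hat e\,\vec g]$.

For the head $h_\delta$ there are two cases. If $\kappa_{s_1}$ is $\kappa'$, each use of $d$ in $h_\delta$ returns to its continuation. We then take $\kappa_{s_2}$ and $v_{s_2}[y:=\hat h_\delta\,\vec g\,(\lb x\,x'.v_{s_1})]$. Otherwise the first use of $d$ discards its continuation. We then take $\kappa_{s_1}$ and $v_{s_1}[x,x':=\val\bot]$, with the nodes headed by $x$ or $x'$ reduced to $\fail$.

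The free variables of the calls so created have type $D$ or $V$. At the root of $t$, no variable of type $V$ is free, and $\kappa$ is the only continuation variable.
\end{proof}

In particular, no variable of type $u$ is free in a rib, so a rib contains no calls. It is a decision tree that queries variables of type $D$. Each leaf is $\fail$ or $k_a\,w$, where $w$ was bound by a query on the path to that leaf.

\subsection{The tests}

We name the four ribs of a call $g,g',f,f'$. A \emph{test} consists of a set of \emph{initial} pairs in $Q_\bot^2$, and a finite procedure for $e$ and for each $\delta$. A procedure reads some of the ribs, one after another. The procedure for $\delta$ then rejects or \emph{offers} a nonempty set of pairs in $Q_\bot^2$. The procedure for $e$ rejects or accepts.

A test yields one interpretation for each initial pair, which gives the values of $x_0,x_0'$. The terms $\hat e\,\vec g$ and $\hat h_\delta\,\vec g\,d$ have the form $\lb\pi\,z.\,b$, where $b$ implements the procedure as follows. Reading a rib $g$ is $g\,(\lb w.b_a)_{a\in Q}$, with $b_a$ the rest of the procedure. Rejecting is $\fail$ and accepting is $z$. Offering $(a_1,a_1'),\dots,(a_l,a'_l)$ is
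$$d\,\val{a_1}\val{a'_1}\,\pi\,(\cdots(d\,\val{a_l}\val{a'_l}\,\pi\,z)\cdots)\enspace.$$
Suppose the variables of type $D$ have values $\val a$, $a\in Q_\bot$. By induction on the grammar, every rib then evaluates to some $\val a$, and every verdict or call evaluates to $\ok:=\lb\pi\,z.z$ or to $\ko:=\lb\pi\,z.\fail$. We say that $t$ \emph{passes} the test if $v_t$ evaluates to $\ok$ for all initial pairs.

\medskip\noindent\emph{The shape tests.} Each is given by a set $X$ of pairs. The initial pairs are those of $X$. All procedures make the same readings and, unless they reject, offer $X$ or accept.
\begin{description}
\item[(Left)] $X=Q\times\{\bot\}$. Read $g$ and $f$.
\item[(Right)] $X=\{\bot\}\times Q$. Read $g'$ and $f'$.
\item[($\varphi$)] One test for each $\varphi:Q\to Q$, with $X$ the graph of $\varphi$. Read all ribs, and reject unless the values of $(g,g')$ and of $(f,f')$ are both in $X$.
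\item[(On)] $X=\{(\on,\on),(\off,\bot)\}$. Read $g$ and, if its value is $\on$, read $g'$.
\end{description}

\noindent\emph{The machine test.} All its pairs have second component $\bot$, which we omit. The initial message is $(\alpha_0,\free,-)$. The procedure for $e$ reads $g$ and accepts iff its state is $\alpha_f$. The procedure for $(\alpha,\mathit{op},\alpha')$ reads $g$ and $f$, and rejects unless the state of $g$ is $\alpha$. With $m$ the mark of $g$ and $\nu$ the tag of $f$, it offers
$$
\begin{array}{ll}
\mbox{for }\inc_i:&(\alpha',m,i),\quad\mbox{and also }(\alpha',i,*)\mbox{ if }m=\free;\\
\mbox{for }\dec_i:&(\alpha',m,-)\mbox{ if }\nu=i,\quad(\alpha',\done,-)\mbox{ if }\nu=*\mbox{ and }m=i;\\
\mbox{for }\isz_i:&(\alpha',m,-)\mbox{ if }m\neq i.
\end{array}
$$
In all other cases it rejects. The second offer for $\inc_i$ is said to \emph{mark} the increment.

\medskip
We say that $t$ \emph{has a spine} if, for some $N\geq0$, we have $v_t=\lb\pi\,z.\,c_1\,\pi\,b_1$ with
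$$c_j=\hat h_{\delta_j}\,\vec g_j\,(\lb x_j\,x'_j.\,\lb\pi\,z.\,c_{j+1}\,\pi\,b_{j+1})\quad(1\le j\le N),\qquad c_{N+1}=\hat e\,\vec g_{N+1}\enspace.$$
A \emph{play} of a test chooses an initial pair for $(x_0,x_0')$. Then, for $j=1,\dots,N$, it runs the procedure for $\delta_j$ on $\vec g_j$ and chooses an offered pair for $(x_j,x_j')$. At position $N+1$ it runs the procedure for $e$. The play \emph{fails} if a procedure rejects or reads $\bot$.

A verdict $\lb\pi\,z.\,c\,\pi\,b$ evaluates to $\ok$ only if $c$ does. So, if $t$ passes a test, no play fails. The converse holds when every $b_j$ is $z$.

\begin{lemma}[Ribs are pointers]\label{lem:pointers}
Let $t$ have a spine and pass the shape tests. For $1\le j\le N+1$ there are $\rho(j),\tau(j)<j$ with the following properties.
\begin{enumerate}
\item If $x_0,\dots,x_{j-1}$ have values in $Q$, then $g_j$ has the value of $x_{\rho(j)}$ and $f_j$ has the value of $x_{\tau(j)}$.
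\item If $x'_{\rho(j)}$ is replaced by $\lb\vec k.\,k_\on\,M$, for any $M:r$, then $g'_j$ evaluates to this same term.
\end{enumerate}
\end{lemma}
\begin{proof}
In a shape test, every sequence of pairs from $X$ is a play. By (Left), whenever $x_0,\dots,x_{j-1}$ have values $\vec a\in Q^j$, the rib $g_j$ queries no primed variable and returns a message $\gamma(\vec a)$. By (Right), $g'_j$ likewise computes a function $\gamma':Q^j\to Q$ of the primed variables. By the tests $(\varphi)$, we have $\gamma'(\varphi\circ\vec a)=\varphi(\gamma(\vec a))$ for all $\varphi$. Taking the identity gives $\gamma'=\gamma$. So $\gamma$ commutes with all maps $Q\to Q$.

Such a function is a projection, by the usual ultrafilter argument (cf.~\cite{GalvinHorn}). For $Y\subseteq\{0,\dots,j-1\}$, let $\mu(Y):=1$ if $\gamma$ returns $\on$ on the tuple that is $\on$ in $Y$ and $\off$ elsewhere, and $\mu(Y):=0$ otherwise. Let $\varphi$ send $a$ to $\on$ and all other messages to $\off$. Commutation with $\varphi$ gives
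$$\gamma(\vec a)=a\quad\mbox{iff}\quad\mu(\{l\mid a_l=a\})=1\enspace.$$
So in every partition of the indices into $|Q|\geq3$ blocks, possibly empty, exactly one block has $\mu=1$. Hence $\mu(\emptyset)=0$, and for every partition into $Y_1,Y_2,Y_3$ we get
$$\mu(Y_1)+\mu(Y_2)+\mu(Y_3)=1=\mu(Y_1\cup Y_2)+\mu(Y_3)\enspace.$$
Thus $\mu$ is additive with total mass $1$. It is concentrated at one index $\rho(j)$, and $\gamma(\vec a)=a_{\rho(j)}$. The same argument for $f_j,f_j'$ gives $\tau(j)$, which proves 1.

For 2, consider the path of $g'_j$ on which every query is answered by $\on$. By the above, it queries only primed variables and ends in a leaf $k_\on\,w$. Take the play of (On) that chooses $(\on,\on)$ at $\rho(j)$ and $(\off,\bot)$ elsewhere. By 1, $g_j$ has value $\on$, so $g'_j$ is read, and its value is not $\bot$. Hence the path queries only $x'_{\rho(j)}$, and $w$ is bound by one of these queries.
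\end{proof}

The \emph{chain} of $t$ is the sequence $j_1<\dots<j_L$, possibly empty, determined by $j_0=0$, $j_L=\rho(N+1)$ and $j_{l-1}=\rho(j_l)$.

\begin{proposition}[Correctness of the tests]\label{prop:tests}\quad
\begin{enumerate}
\item If $t$ has a spine and passes all tests, then $\delta_{j_1},\dots,\delta_{j_L}$ is an accepting run.
\item Every accepting run arises in this way from some $t\in\Inh(A)$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. By Lemma~\ref{lem:pointers}.1, position $j$ in the machine test reads the messages of positions $\rho(j)$ and $\tau(j)$. Consider first the play that marks no increment. It shows that the transitions on the chain lead from $\alpha_0$ to $\alpha_f$. It also shows that $\tau(j)$ is a position with operation $\inc_i$ whenever $j$ has operation $\dec_i$.

Next let $j$ be any position with operation $\inc_i$, and consider the play that marks $j$ only. In this play, only $j$ has tag $*$. A position has a mark other than $\free$ only if iterating $\rho$ from it leads to $j$. If $j$ is on the chain, the mark along the chain is $i$ from $j$ until the first decrement $l$ with $\tau(l)=j$, and is $\done$ from then on. Since the play does not fail, we obtain three facts.
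\begin{itemize}
\item If a decrement $l$ on the chain has $\tau(l)=j$, it reads the mark $i$, so $j$ is on the chain before $l$.
\item At most one decrement on the chain has $\tau(l)=j$.
\item If $j$ is on the chain and a later position on the chain has operation $\isz_i$, then such a decrement lies between them.
\end{itemize}
So each decrement on the chain cancels its own earlier increment of the same counter. At each $\isz_i$, all earlier increments of counter $i$ have been cancelled. Hence the sequence is a run.

2. Let $\delta_1,\dots,\delta_N$ be an accepting run. For each decrement $j$, let $\tau(j)$ be an earlier increment of the same counter that has not been chosen before. For other $j$, let $\tau(j):=j-1$. Let $t$ be the normal form of $\lb x_0\,x_0'\,\vec h\,e\,\kappa_0.\,s_1$, where
$$s_j:=h_{\delta_j}\,x_{j-1}\,x'_{j-1}\,x_{\tau(j)}\,x'_{\tau(j)}\,(\lb x_j\,x_j'\,\kappa_j.\,s_{j+1})\,\kappa_{j-1}\enspace,\qquad s_{N+1}:=e\,x_N\,x'_N\,x_N\,x'_N\,\kappa_N\enspace.$$
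This term has a spine in which every $b_j$ is $z$, and $\rho(j)=j-1$. It passes the shape tests because its ribs are matching pairs of variables. A play of the machine test marks at most one increment, say of counter $i$. The mark then stays $i$ until the decrement, if any, that points to this increment. Counter $i$ is positive throughout that interval, so no $\isz_i$ occurs in it. Hence no play fails.
\end{proof}

\subsection{Recursively enumerable ranges}

We need two more interpretations. The first depends on a term $S:q$ and detects a spine:
$$I_S:\qquad x_0=x_0'=\val\bot,\qquad\hat h_\delta=\lb\vec g\,d\,\pi\,z.\;d\,\val\bot\val\bot\,\pi\,\fail,\qquad\hat e=\lb\vec g\,\pi\,z.\,S\enspace.$$
Under $I_S$ every query fails and no call returns. So $v_t[I_S]\,\pi_0\,\fail$ is $S$ if $t$ has a spine, and is $\fail$ otherwise.

The second counts along the chain. Let $w_\delta$ be $\suc\,w$ if $\delta=\delta_{\mathrm{in}}$, and $w$ otherwise:
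$$
I_{\mathrm{out}}:\qquad
\begin{array}{l}
x_0=\val\bot,\qquad x_0'=\val\on,\qquad\hat e=\lb\vec g\,\pi\,z.\;g'\,(\lb w.\,\inq\,w)_{a\in Q},\\[.5ex]
\hat h_\delta=\lb\vec g\,d.\;d\,\val\bot\,\big(\lb\vec k.\;g'\,(\lb w.\,k_\on\,w_\delta)_{a\in Q}\big)\enspace.
\end{array}
$$

\begin{theorem}[Ranges over four atoms]\label{thm:four}\quad
\begin{enumerate}
\item From an index of a recursively enumerable $W\subseteq\mathbb N$, one can compute a type $A$ over $p,q,r,u$ and a closed $F:A\impl\Num$ with $\ran(F)=\{\num n\mid n\in W\cup\{0\}\}$.
\item $\FINRANGE$ is $\Sigma^0_2$-complete, already for types over four atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Let $I_1,\dots,I_m$ be the interpretations of all tests, with all their initial pairs. Put $S:=y_1\,\pi_0\,(\cdots(y_m\,\pi_0\,(y\,\pi_0\,\fail))\cdots)$ and
$$
\begin{array}{l}
F:=\lb t\,\pi_0\,\inp\,\inq\,\suc\,\zero.\;(t\cdot I_{\mathrm{out}})\,(\lb y.\,(t\cdot I_1)\,(\lb y_1.\cdots\\
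\qquad\qquad\qquad\qquad(t\cdot I_m)\,(\lb y_m.\,(t\cdot I_S)\,(\lb y'.\,\inp\,(y'\,\pi_0\,\fail)))\cdots))\enspace.
\end{array}
$$
By Lemma~\ref{lem:direct}, $Ft=\num0$ unless $t$ has a spine and passes all tests. Some inhabitant has no spine, namely the one with body $\kappa\,\ok$. So $\num0\in\ran(F)$.

Let $t$ have a spine and pass all tests. Then the body of $Ft$ is $\inp\,(v_t[I_{\mathrm{out}}]\,\pi_0\,\fail)$, and evaluation follows the spine to $c_{N+1}$. By Lemma~\ref{lem:pointers}.2 and induction on $j$, the variable $x'_j$ receives the value $\lb\vec k.\,k_\on\,(\suc^{n_j}\zero)$. Here $n_0=0$, and $n_j$ is $n_{\rho(j)}+1$ if $\delta_j=\delta_{\mathrm{in}}$ and $n_{\rho(j)}$ otherwise. Hence $Ft=\num n$ for $n=n_{\rho(N+1)}$, which is the number of uses of $\delta_{\mathrm{in}}$ on the chain. Now apply Proposition~\ref{prop:tests} and (\ref{eq:W}).

2. The range is finite iff there is an $n$ such that $|Ft|\le n$ for all $t$, which is a $\Sigma^0_2$ condition. Hardness follows from 1, since finiteness of recursively enumerable sets is $\Sigma^0_2$-complete~\cite{Rogers}.
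\end{proof}

The atoms $r$ and $u$ served only to make the count exact.

\begin{theorem}[Undecidability over two atoms]\label{thm:two}
$\FINRANGE$ is undecidable for types over two atoms.
\end{theorem}
\begin{proof}
Delete the abstractions and arguments of types $r$ and $u$ from $A$, from the tests and from $I_S$. Thus $D=q^{|Q|}\impl q$ and $V=q\impl q$. Take the codomain $(q\impl p)\impl(q\impl q)\impl q\impl p$, with variables $\inp,\suc,\zero$, and let $\fail:=\zero$. In $I_{\mathrm{out}}$, now take $x_0=x_0'=\val\bot$, $\hat h_\delta=\lb\vec g\,d.\,d\,\val\bot\val\bot$ and $\hat e=\lb\vec g\,z.\,\suc\,z$. Define $F$ as before.

Lemma~\ref{lem:direct} and the property of $I_S$ hold with the same proofs, but ribs may now contain calls. The free variables of a call still have type $D$, so in a test it still evaluates to $\ok$ or $\ko$. Therefore a rib has either the value $\bot$ or the value of the call-free rib obtained by replacing each $c\,b$ with $b$. If no play fails, then none fails with the call-free ribs. So Lemma~\ref{lem:pointers}.1 and Proposition~\ref{prop:tests}.1 apply to these ribs. Consequently, if $W=\emptyset$, no $t$ has a spine and passes all tests, and $F$ is constant.

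If $W\ne\emptyset$, take the term $t$ of Proposition~\ref{prop:tests}.2 and replace the last argument $\kappa_0$ of $s_1$ by $\lb y.\,\kappa_0\,(\lb z.\,y^n z)$, for $n\ge1$. The result has a spine, passes all tests, and is sent to the numeral $n$. So $\ran(F)$ is finite iff $W=\emptyset$, which is undecidable.
\end{proof}


\section{Final Remarks}\label{sec:final}

The plan of~\cite{EMP} is to compute a finite representation of the inhabitants from the type, and only afterwards to analyse it. It extends to ranges when the domain is monatomic, with $\mathcal G(A)$ as the representation. By Theorem~\ref{thm:two}, no effective representation does the same for two atoms. Type finiteness itself shows no such boundary: it is $\mathsf{PSPACE}$-complete with arbitrarily many atoms~\cite{Hirokawa}.

The closest earlier work on the positive side is Padovani's~\cite{Padovani}, of which~\cite{BDS} gives an account. It concerns observations whose result is one of finitely many atomic constants. Theorem~\ref{thm:range} shows that every term with a monatomic domain and a finite range factors through such observations, whatever its codomain. Drewes and Engelfriet~\cite{DrewesEngelfriet} decide finiteness of ranges for a large class of transductions whose inputs are first-order trees. For matching, Comon and Jurski~\cite{ComonJurski} describe the solution sets by tree automata up to order four, while Theorem~\ref{thm:fibres} counts solutions at every order.

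On the negative side, machines and rewriting systems have been encoded into finitary PCF~\cite{LoaderPCF}, into $\lb$-definability~\cite{JolyDef}, and into matching without $\eta$~\cite{LoaderBeta,Dudenhefner}. The separation of shape tests from a semantic test is inherited from this line of work. Section~\ref{sec:many} has to do without constants and in the presence of $\eta$, and it has to control the value of $F$ on every argument. Stirling~\cite{Stirling} proves his theorem for one atom and remarks that it extends to several. Since membership in a range is a matching problem, Section~\ref{sec:many} is incompatible with that remark. We have used only the statement for one atom, and only in Theorem~\ref{thm:fibres}.

We make no claim about complexity: our bound on the number of reduced trees is not elementary. We also leave open whether $\FINRANGE$ is $\Sigma^0_2$-hard for two or three atoms.


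\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{lem:erasure} (Erasure).}
\emph{Let $w_1,\dots,w_m$ be variables not bound by $C$. If none of them occurs in $\nf(C[\vec w])$, then $C[\vec U]=C[\vec w]$ for all $\vec U$ of the appropriate types.}
\begin{proof}
Let $\vec z_i$ be the variables bound at the $i$-th hole, let the $g_i$ be fresh, and put
$$P:=\nf(C[g_1\vec z_1,\dots,g_m\vec z_m])\enspace.$$
Substituting $\lb\vec z_i.w_i$ for each $g_i$ in $P$ gives a term equal to $C[\vec w]$. Suppose some node of $P$ is headed by one of the $g_i$, and take a highest such node. The nodes above it are unaffected by the substitution and the subsequent normalization, and the node itself gets the head $w_i$. This contradicts the hypothesis. So no $g_i$ occurs in $P$, and $P=C[\vec w]$. Substituting $\lb\vec z_i.U_i$ for each $g_i$ gives $P=C[\vec U]$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:context} (Context lemma).}
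\emph{Let $\preceq$ be compatible, and let $s,s'$ have the same atomic type. If $s\theta\preceq s'\theta$ for all $\theta$, then $C[s]\preceq C[s']$ for all $C$.}
\begin{proof}
Let $\vec y$ be a nonempty list of variables that includes the free variables of $s$ and $s'$. Put $U:=\nf(\lb\vec y.s)$ and $U':=\nf(\lb\vec y.s')$. These terms are closed, and $U\vec V\preceq U'\vec V$ for all full lists of arguments $\vec V$. Take a fresh variable $x$ and write $N[U]$ for $N[x:=U]$. For $N:=\nf(C[x\,\vec y])$, we have $C[s]=N[U]$ and $C[s']=N[U']$.

So it suffices to prove $N[U]\preceq N[U']$ for all normal $N$. We use induction on the length of the longest $\beta$-reduction from $N[U']$ and, within that, on the structure of $N$. If $N$ is an abstraction or has a head other than $x$, apply the induction hypothesis to its body or its arguments, and then compatibility.

Let $N$ be $x\,\vec N$, and put $N_1:=\nf(U'\vec N)$. Substitution and $\beta$-reduction preserve $\eta$-long forms, so $U'\vec N$ $\beta$-reduces to $N_1$, in at least one step. Hence $N[U']$ reduces to $N_1[U']$ in at least one step, and the induction hypothesis applies to $N_1$. Therefore
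$$N[U]=U\,\vec N[U]\;\preceq\;U'\,\vec N[U]=N_1[U]\;\preceq\;N_1[U']=N[U']\enspace,$$
as required.
\end{proof}

\end{document}
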